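# Hidden Oscillations in Robustly Stable DC Microgrids with a Constant Power Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far robust stability tests for DC microgrids with uncertain constant power loads (CPLs) can be relaxed. The standard vertex linear matrix inequality (LMI) test also guarantees that every trajectory which stays in the voltage band converges. We show that, for this guarantee, the test is tight in the worst case. Given any voltage band and any powers $0<p_0<p_1\le p_2$, we construct a droop-controlled star microgrid with one active CPL. It passes the test for loads up to $p_0$, and all its Jacobians in the band are Hurwitz for loads up to $p_2$. Yet at every constant load in $[p_1,p_2]$, an open set of initial states oscillates forever inside the band. The squared amplitudes of the ripple can be made to follow, to any accuracy and on a slow time scale, any continuous load-dependent vector field that points into a compact region of the positive orthant. The ripple is small, and the number of buses is not estimated.

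## I. Introduction

Tightly regulated converters in a DC microgrid draw nearly constant power. Such constant power loads (CPLs) have negative incremental conductance, and their demand is rarely known in advance. Stability must therefore be certified for a range of loads and a band of voltages.

Liu, Zhang and Rizzoni [1] enclose the possible Jacobians in a matrix polytope and seek one quadratic Lyapunov function for its vertices. They derive cheaper sufficient conditions and leave the conservativeness of the approach for further study. The vertex test has since been built into optimal power flow [2]. Other small-signal criteria use frequency-domain information [3], and parameter-dependent Lyapunov functions can decide exactly whether such a polytope is Hurwitz [4]. It is tempting to regard the gap between the vertex test and an exact test as wasted capacity.

However, Hurwitz Jacobians need not imply convergence. Kalman conjectured that they do for systems with one scalar nonlinearity [5], and counterexamples are given in [6]–[9]. Recent work finds periodic orbits in Hurwitz polynomial fields [10] and threshold networks [11], and chaos in discrete-time analogues [12], [13]. Closest in purpose is [14], which designs destabilizing nonlinearities to bound the conservativeness of discrete-time certificates. Bifurcations of a DC bus with a CPL are studied in [15].

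These works do not settle the question for microgrids. First, the counterexamples choose their nonlinearity, whereas a CPL fixes it to be $p/v$. Second, their linear parts need not be passive circuits, let alone circuits of the form used in [1]. Third, a relevant oscillation must remain in a narrow voltage band, where the load is almost linear, and should persist over a range of loads.

In this paper, we construct microgrids that meet all three requirements. They are stars in the model of [1], with one active CPL and all other loads idle. The construction gives two results.

- **Tightness.** Oscillations inside the band can start arbitrarily close to the load certified by the vertex test. They can persist up to any prescribed multiple of that load while the whole polytope stays Hurwitz.
- **Universality.** The squared ripple amplitudes can approximately follow any inward-pointing vector field, with the load as a parameter. This includes any finite number of coexisting ripple levels, and chaotic modulation.

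To our knowledge, neither result was known. Both concern worst cases, and the vertex test may still be conservative on a particular microgrid.

The idea of realizing vector fields near a degenerate equilibrium comes from parabolic and delay equations [16], [17], where the nonlinearity is designed. Here the network is designed instead. We also use classical harmonic balance and the Manley–Rowe relations [18].

Section II gives the model, Section III proves the main theorem, Section IV applies it, and Section V concludes. The appendices contain the two circuit constructions.

## II. DC Microgrid Modelling

### A. Dynamic Model of a Bus

As in [1], bus $k$ has a droop-controlled source, a link capacitor, and a CPL behind an RLC filter:
$$
\begin{aligned}
L_{sk}\dot i_{sk}&=v_k^{\rm ref}-(r_{sk}+d_k)i_{sk}-v_{bk},\\
C_{bk}\dot v_{bk}&=i_{sk}-i_{lk}-\textstyle\sum_{k'\in\mathcal N_k}(v_{bk}-v_{bk'})/r_{kk'},\\
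L_{lk}\dot i_{lk}&=v_{bk}-r_{lk}i_{lk}-v_{lk},\\
C_{lk}\dot v_{lk}&=i_{lk}-p_k/v_{lk}.
\end{aligned}\tag{1}
$$
All element values and droop gains are positive. Each $p_k\ge0$ is a constant in $[\underline p_k,\overline p_k]$.

Let $x\in\mathbb R^{4n}$ be the state and $A$ the matrix of the linear part. Then $A$ is Hurwitz. Indeed, the stored energy of $\dot x=Ax$ cannot increase. If it is constant, all inductor currents vanish, and then so do all voltages.

Given a band $[\underline v,\overline v]$, let $\mathcal A_z$ be the polytope of matrices obtained from $A$ by adding
$$\delta_k\in\big[\underline p_k/(C_{lk}\overline v^2),\ \overline p_k/(C_{lk}\underline v^2)\big]$$
to the diagonal entry of each $v_{lk}$. It contains the Jacobian at every state whose load voltages lie in the band.

### B. Star Microgrid

In a *star microgrid*, each of the buses $2,\dots,n$ is joined only to bus 1 and has $p_k=0$. We use per-unit values with all $v_k^{\rm ref}=1$, and write $p=p_1$. Let $c$ be the unit vector that selects $v_{l1}$, and let $b=c/C_{l1}$. The CPL sees the impedance $Z(s)=c^T(sI-A)^{-1}b$.

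At an equilibrium $x_e$, the CPL voltage satisfies $v_e(1-v_e)=pZ(0)$. With $z=(x_e-x)/v_e$ and $g=p/v_e^2$, system (1) becomes
$$
\dot z=Az+bg\,\phi(u),\qquad u=c^Tz=1-\frac{v_{l1}}{v_e},\qquad \phi(u)=\frac{u}{1-u}.\tag{2}
$$

Let $\mathcal S$ be the set of Laplace transforms of kernels $h$ with $\int_0^\infty(1+t)^l|h|\,dt<\infty$ for every $l$. For $T\in\mathbb C+\mathcal S$, we write $Tw$ for the response to a signal $w$, and $\|T\|=|T(\infty)|+\int|h|$. This norm bounds both the frequency response and the peak-to-peak gain. We use two facts.

- **(S1)** $\mathbb C+\mathcal S$ is closed under products and exponentials. It contains $1/T$ if $T$ has no zero in $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. This is Wiener's lemma with polynomial weights [19].
- **(S2)** If $T(j\omega)=0$, then $T/(s-j\omega)\in\mathcal S$, with kernel $-\int_t^\infty e^{j\omega(t-\tau)}h(\tau)\,d\tau$.

These operations are continuous in the weighted norms, and those in (S1) are smooth.

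## III. Limits of the Robust Stability Framework

### A. Robust Stability and Hidden Oscillations

If every matrix in $\mathcal A_z$ is Hurwitz, the microgrid is locally robustly stable in the sense of [1]. The *vertex test* [1, Lemma 1] asks for $P\succ0$ such that
$$PA_z+A_z^TP\prec0\quad\text{at every vertex }A_z\text{ of }\mathcal A_z.\tag{3}$$
The other two conditions of [1] imply (3).

**Definition 1.** An *in-band oscillation* is a trajectory, under constant loads, that does not converge and whose load voltages stay in $[\underline v,\overline v]$ for all $t\ge0$.

**Lemma 1.** *If (3) holds, no admissible load has an in-band oscillation.*

*Proof.* This is the Krasovskii–Demidovich argument [20]. Inside the band, $\ddot x=A_z(t)\dot x$ with $A_z(t)\in\mathcal A_z$. Hence $\dot x^TP\dot x$ decays exponentially, and $x$ converges. ∎

The main result shows what can happen just beyond (3).

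**Theorem 1.** *Let $K\ge1$, $0<\epsilon\le\frac12$ and $\eta>0$. Let $\omega^0\in(0,\infty)^q$ have rationally independent entries. Let $\mathcal D\subset(0,\infty)^q$ be the closure of a bounded open set with $C^1$ boundary. Let $f:\mathcal D\times[1,K]\to\mathbb R^q$ be continuous and point strictly inward on $\partial\mathcal D$.*

*There are a star microgrid and numbers $\mu,\rho>0$ with the following properties for the band $[1-\epsilon,1+\epsilon]$.*

*(a) The vertex test holds for the load range $[0,(1-\epsilon)^3]$.*

*(b) For the load range $[0,K]$, every matrix in $\mathcal A_z$ is Hurwitz, and each load has exactly one equilibrium in the band.*

*(c) For every $p\in[1,K]$ and $\xi^0\in\mathcal D$, there is an open ball of initial states whose trajectories keep all bus and load voltages in the band and satisfy*
$$
\Big|1-\frac{v_{l1}(t)}{v_e}-2\mu\sum_{i=1}^q\sqrt{\xi_i(t)}\cos\theta_i(t)\Big|\le\eta\mu,\qquad t\ge0.\tag{4}
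$$
*Here $\xi,\theta$ are $C^1$ functions with $\xi(0)=\xi^0$, $\xi(t)\in\mathcal D$, and*
$$|\dot\xi/\rho-f(\xi,p)|\le\eta,\qquad|\dot\theta-\omega^0|\le\eta.\tag{5}$$
*For the centre of the ball, $\xi(\cdot)$ depends continuously on $\xi^0$, uniformly on bounded time intervals.*

**Remark 1.** The Nyquist curve of $1/Z$ will pass just above the real segment of incremental load conductances, once for each of $q$ tones. It never meets the segment, so every linearization is stable. The CPL mixes the tones, and the network susceptances at the mixing frequencies determine how each tone grows. These susceptances will encode the coefficients of a polynomial approximation to $f$.

### B. Construction and Analysis

Put $\Gamma=K/(1-\epsilon)^2$, and set $f(\xi,g)=f(\xi,K)$ for $g>K$. Decrease $\eta$ so that every vector within $\eta$ of $f$ still points strictly inward on $\partial\mathcal D$.

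By the Weierstrass theorem, there are polynomials $Q_i$ such that the field
$$F_i(\xi,g)=\xi_i\big[-1+(\xi_1+\dots+\xi_q)Q_i(\xi,g)\big]$$
is within $\eta/3$ of $f$ on $\mathcal D\times[1,\Gamma]$. Let $N$ be twice its degree in $\xi$.

Fix $G\ge12K/\epsilon$, so that $G\ge6\Gamma$. If $Z(0)\le3/G$ and $p\le K$, the larger equilibrium voltage satisfies
$$1\ge v_e\ge1-6K/G\ge1-\epsilon/2,\tag{6}$$
and the smaller one is outside the band. Take $G$ large enough that (6) also implies $|f(\xi,p/v_e^2)-f(\xi,p)|\le\eta/3$ for $p\in[1,K]$.

For $m\in\mathbb Z^q$, write $|m|=\sum|m_i|$ and $\xi^{\langle m\rangle}=\prod\xi_i^{|m_i|}$. Let $e_i$ be the unit vectors, and let
$$\mathcal M=\{m:\ |m|\le N,\ m\cdot\omega^0>0\}.$$
The parameter $\mu>0$ will be small. All $O(\cdot)$ estimates are uniform in $g\in[1,\Gamma]$.

We start with an ideal admittance, which is not rational.

**Lemma 2.** *There are an admittance $Y_0$ and smooth functions $\omega_i(g),\beta_i(g)>0$, with $|\omega(g)-\omega^0|<\eta/2$, such that:*

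*(i) The roots of $Y_0(s)=g$ in $\operatorname{Re}s\ge0$ are exactly $\pm j\omega_i(g)$, and $Y_0'(j\omega_i)=j\beta_i$. For $|m|\le N$ with $|m|\ne1$, the value $Y_0(jm\cdot\omega(g))$ is real and exceeds $\Gamma$.*

*Let $\zeta_m(g)$, $m\in\mathcal M$, be any smooth real functions with $\zeta_{e_i}>0$, and with $\zeta_m=0$ for $|m|>N/2$. Then $Y_0$ extends to a family $Y_\mu=Cs+W_\mu$ with $C>0$. The function $W_\mu\in\mathbb R+\mathcal S$ has a real kernel, is smooth in $\mu$, and is analytic and uniformly bounded on a fixed neighbourhood of $\infty$. For some $c_0,R>0$ and all small $\mu$:*

*(ii) If $\Omega=\omega(g)+O(\mu)$ and $m\in\mathcal M$, then*
$$\operatorname{Im}Y_\mu(jm\cdot\Omega)=\mu^{N+1-2|m|}\big(\zeta_m(g)+O(\mu)\big).$$

*(iii) For every $\nu\ge0$, $\operatorname{Re}Y_\mu(j\nu)\ge1-\epsilon+c_0$. In addition, either $\operatorname{Re}Y_\mu(j\nu)\ge G/2$, or $0<\nu<R$ and $\operatorname{Im}Y_\mu(j\nu)\ge c_0\mu^{N-1}$.*

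The proof is in Appendix A. Applying (S1) to $Y_\mu/(s+1)$ shows that $Z_\mu=1/Y_\mu$ lies in $\mathcal S$, that $\|(s+1)Z_\mu\|=O(1)$, and that $Z_\mu-Z_0=O(\mu)$ in every weighted norm.

**Lemma 3.** *For all small $\mu>0$ there is a star microgrid with $\|Z-Z_\mu\|=O(\mu^N)$. Its transfer functions from the CPL current to the bus and load voltages all have norm $O(\mu^{-1/2})$.*

The proof is in Appendix B.

We now choose the $\zeta_m$. Set $\gamma_{\pm e_i}=1$. For $2\le|m|\le N$, define $\gamma_m(g)$ recursively by
$$\big(Y_0(jm\cdot\omega)-g\big)\gamma_m=g\sum\gamma_{m^1}\cdots\gamma_{m^l}.\tag{7}$$
The sum is over ordered decompositions $m=m^1+\dots+m^l$ into $l\ge2$ nonzero parts with $\sum|m^r|=|m|$. By Lemma 2(i), every $\gamma_m$ is positive. Choose smooth $\zeta_m$ such that
$$\sum_{m\in\mathcal M}m_i\,\zeta_m\gamma_m^2\,\xi^{\langle m\rangle}=-\tfrac12\beta_iF_i(\xi,g),\qquad i=1,\dots,q.\tag{8}$$

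This can be done one monomial at a time. Since $\xi_i$ divides $F_i$, the coefficient vector of a monomial is supported on the variables that occur in it. The vectors $m\in\mathcal M$ that give this monomial run through all sign patterns, up to an overall sign. They therefore span that coordinate subspace. The linear terms give $\zeta_{e_i}=\beta_i/2>0$, and we take $\zeta_m=0$ for $|m|>N/2$.

Let $\psi$ be a smooth cutoff that equals 1 near $\mathcal D$ and is supported in a compact box $\mathcal B\subset(0,\infty)^q$. Define
$$\rho=\mu^{N-1},\qquad\alpha_i(\xi)=\frac{\rho\,\psi(\xi)F_i(\xi,g)}{2\xi_i},\qquad a_i=\mu\sqrt{\xi_i}\,e^{j\theta_i}.$$

**Lemma 4.** *For small $\mu$ and $\xi\in\mathcal B$, there are smooth real functions*
$$\Omega(\xi)=\omega+O(\mu),\qquad U(\xi,\theta)=2\operatorname{Re}\textstyle\sum_ia_i+O(\mu^2),$$
*with both estimates valid in $C^1$, that have the following property. If $\xi\in\mathcal D$ is constant and $\dot\theta=\Omega(\xi)$ for all time, then*
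$$U-gZ_\mu\phi(U)=-2\operatorname{Re}\sum_i\frac{j\beta_i}{g}\alpha_ia_i+O(\mu^{N+1}).\tag{9}$$

*Proof.* Let $U=\sum_{|m|\le N}u_me^{jm\cdot\theta}$, with $u_{-m}=\overline{u_m}$ and $u_{e_i}=\mu\sqrt{\xi_i}$. Let $\phi_m$ be the Fourier coefficients of $\phi(U)=U+U^2+\cdots$. Impose
$$Y_\mu(jm\cdot\Omega)u_m=g\phi_m,\qquad|m|\le N,\tag{10}$$
keeping only the real part of the equation when $|m|=1$.

Rescale $u_m$ and the $m$-th equation by $\mu^{\max(|m|,1)}$. Every product that contributes to $\phi_m$ has at least this order, so the rescaled system is smooth at $\mu=0$. There it is triangular:

- The equations with $|m|=1$ read $\operatorname{Re}Y_0(j\Omega_i)=g$. They have the simple roots $\Omega_i=\omega_i$.
- The equation with $m=0$ makes the rescaled $u_0$ vanish.
- The remaining equations have the form (7), with nonzero diagonal coefficients.

The implicit function theorem gives a smooth solution on $\mathcal B\times[1,\Gamma]$, with $\Omega=\omega+O(\mu)$, $u_0=O(\mu^2)$, and
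$$u_m=\mu^{|m|}\big(\gamma_m\sqrt{\xi^{\langle m\rangle}}+O(\mu)\big),\qquad m\ne0.$$
The same count of orders gives $\sum_{|m|>N}|\phi_m|=O(\mu^{N+1})$.

It remains to compute the imaginary defects $jE_i=Y_\mu(j\Omega_i)u_{e_i}-g\phi_{e_i}$. The function $\phi(U)\,\partial U/\partial\theta_i$ is a derivative, so its mean is zero. This gives the Manley–Rowe relation $\sum_mm_i\operatorname{Im}(\phi_m\overline{u_m})=0$. Substituting (10), Lemma 2(ii) and (8), we obtain
$$E_iu_{e_i}=\sum_{m\in\mathcal M}m_i\operatorname{Im}Y_\mu(jm\cdot\Omega)\,|u_m|^2=-\tfrac12\mu^{N+1}\beta_iF_i+O(\mu^{N+2}).$$
Thus $E_i=-\beta_i\alpha_iu_{e_i}+O(\mu^{N+1})$ on $\mathcal D$. The left side of (9) equals $2\operatorname{Re}\sum_iZ_\mu(j\Omega_i)\,jE_ie^{j\theta_i}+O(\mu^{N+1})$. Since $Z_\mu(j\Omega_i)=1/g+O(\mu)$, (9) follows. ∎

Next we let the amplitudes move. By Lemma 2(i) and (S2), $1-gZ_0$ is $\prod_i(s^2+\omega_i^2)/(s+1)^{2q}$ times an invertible element of $\mathbb R+\mathcal S$. Hence (S1) and (S2) give
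$$\frac1{1-gZ_0}=1+H+\sum_i\Big(\frac{\kappa_i}{s-j\omega_i}+\frac{\overline{\kappa_i}}{s+j\omega_i}\Big),\qquad\kappa_i=\frac g{j\beta_i},\tag{11}$$
with $H\in\mathcal S$ bounded uniformly in $g$.

Let $\mathcal W$ be the set of real signals that vanish for $t<0$, are continuous on $[0,\infty)$, and satisfy $|w|\le\mu^{N+1/2}$. For $w\in\mathcal W$, start from $\xi(0)=\xi^0$, $\theta(0)=0$, and define for all real $t$
$$\dot a_i=\big(j\Omega_i(\xi)+\alpha_i(\xi)\big)a_i+\kappa_iw,\qquad u=U(\xi,\theta)+w+Hw.\tag{12}$$
In polar coordinates,
$$\dot\xi=\rho\big(\psi F+O(\mu^{1/2})\big),\qquad\dot\theta=\Omega(\xi)+O(\rho),\tag{13}$$
and the error terms vanish for $t<0$. Thus $\xi$ stays in $\mathcal B$ for $t<0$. By the inward condition, it stays in $\mathcal D$ for $t\ge0$.

**Lemma 5.** *Uniformly in $w\in\mathcal W$, $\xi^0\in\mathcal D$ and $t\ge0$, the microgrid of Lemma 3 satisfies*
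$$u-gZ\phi(u)=w+O(\mu^{N+1}).$$

*Proof.* Fix $t\ge0$, and consider the past times $t-\tau$. Write $O_\tau(\cdot)$ for a bound with an extra factor $(1+\tau)^2$. Convolution with a kernel from $\mathcal S$, evaluated at $t$, turns such a bound into $O(\cdot)$.

Let $\tilde a$ and $\tilde u$ be the values of $a$ and $U$ at the frozen amplitudes $\xi(t)$ and the phases $\theta(t)-\Omega(\xi(t))\tau$. By (13), the true and frozen values of $(\xi,\theta)$ differ by $O_\tau(\rho)$. Hence $\Delta_i=a_i-\tilde a_i=O_\tau(\mu^N)$.

By the $C^1$ estimate for $U$, and because $\phi'=1+O(\mu)$, both $u-\tilde u$ and $\phi(u)-\phi(\tilde u)$ equal $y+O_\tau(\mu^{N+1})$, where
$$y=2\operatorname{Re}\textstyle\sum_i\Delta_i+w+Hw=O_\tau(\mu^N).$$
Lemma 3 gives $(Z-Z_\mu)\phi(u)=O(\mu^{N+1})$. Therefore, at time $t$,
$$u-gZ\phi(u)=\big[\tilde u-gZ_\mu\phi(\tilde u)\big]+(1-gZ_0)y+O(\mu^{N+1}).\tag{14}$$

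From (12),
$$\dot\Delta_i-j\omega_i\Delta_i=j\big(\Omega_i(\xi(t))-\omega_i\big)\Delta_i+j\big(\Omega_i(\xi)-\Omega_i(\xi(t))\big)a_i+\alpha_ia_i+\kappa_iw.$$
The first two terms are $O_\tau(\mu^{N+1})$, because $\Omega-\omega=O(\mu)$ in $C^1$. Also $(\frac d{dt}-j\omega_i)(\alpha_ia_i)=O(\mu^{N+1})$. So the third term equals $(\alpha_ia_i)(t)\,e^{-j\omega_i\tau}+O_\tau(\mu^{N+1})$.

Apply $X_i=(1-gZ_0)/(s-j\omega_i)\in\mathcal S$, for which $X_i(j\omega_i)=j\beta_i/g$. At time $t$ this gives
$$(1-gZ_0)\Delta_i=\frac{j\beta_i}g\alpha_ia_i+\kappa_iX_iw+O(\mu^{N+1}).$$
In (14), the terms in $\alpha_ia_i$ cancel the bracket by (9). The terms in $w$ add up to $w$ by (11). ∎

*Proof of Theorem 1.* Take the microgrid of Lemma 3, with $\mu$ small.

(a) Lemmas 2(iii) and 3 give $\sup_\nu|Z(j\nu)|<1/(1-\epsilon)$. By the bounded real lemma, some $P\succ0$ satisfies
$$PA+A^TP+Pbb^TP+(1-\epsilon)^2cc^T\prec0.$$
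Completing the square shows that $P$ is a strict Lyapunov matrix for $A+gbc^T$ whenever $0\le g\le1-\epsilon$. These matrices form $\mathcal A_z$ for the load range $[0,(1-\epsilon)^3]$.

(b) By the same lemmas, at each frequency either $|Z(j\nu)|\le3/G<1/\Gamma$, or
$$|\operatorname{Im}Z(j\nu)|\ge c_1\mu^{N-1}-O(\mu^N)>0$$
for a constant $c_1>0$. Hence
$$\det(j\nu I-A-gbc^T)=\det(j\nu I-A)\,(1-gZ(j\nu))$$
never vanishes for $g\in[0,\Gamma]$. Since $A$ is Hurwitz, so are all these matrices. The first alternative holds at $\nu=0$, so (6) gives the unique equilibrium in the band. By the maximum principle for resistive networks, all its voltages lie in $[v_e,1]$.

(c) For $p\in[1,K]$ we have $g=p/v_e^2\in[1,\Gamma]$. Let $\tilde z$ range over an open ball about $0$ on which $\sup_{t\ge0}|e^{At}\tilde z|\le\mu^{N+1}$. For $t\ge0$ define
$$\mathcal Tw=c^Te^{At}\tilde z+w-u+gZ\phi(u),$$
with $u$ given by (12). By Lemma 5, $\mathcal T$ maps $\mathcal W$ into itself.

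Since $w-u=-U-Hw$, the signal $w$ enters $\mathcal Tw$ only through a Lipschitz differential equation and through convolutions with integrable kernels. Thus $\mathcal T$ is a contraction in the norm $\sup_{t\ge0}e^{-\lambda t}|w(t)|$ for large $\lambda$. It has a fixed point. By dominated convergence $\mathcal T$ is continuous in $\xi^0$, and hence so is the fixed point.

At the fixed point, set
$$z(t)=e^{At}\tilde z+\int_{-\infty}^te^{A(t-\tau)}bg\,\phi(u(\tau))\,d\tau.$$
Then $c^Tz=u$ for $t\ge0$, so $z$ is an exact solution of (2). The past of $u$ does not depend on $\tilde z$, so the states $z(0)$ fill an open ball.

Since $\phi(u)=O(\mu)$, Lemma 3 keeps every bus and load voltage within $O(\mu^{1/2})$ of its equilibrium value. By (6), they all stay in the band. Finally, (12) gives (4), and (13) with the choices of $F$ and $G$ gives (5). ∎

### C. Discussion of the Result

*1) Exact small-signal tests.* Any test that accepts every Hurwitz polytope accepts these microgrids on $[0,K]$. Its conclusion about local stability is correct. The guarantee of Lemma 1, however, is lost on all of $[1,K]$.

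*2) Scope.* The proof uses the circuit only through the norm bounds of Lemma 3. The conclusions therefore survive sufficiently small changes in every resistance, inductance, capacitance and droop gain. We do not estimate this tolerance, the ripple size $\mu$, or the number of buses. The examples are lightly damped and have very unequal buses. They do not decide whether hidden oscillations occur with one bus or with identical buses.

## IV. Case Study

### A. Worst-Case Tightness of the Vertex Test

**Corollary 1.** *Let $0<\underline v<\overline v$ and $0<p_0<p_1\le p_2$. There is a star microgrid, with a suitable common voltage reference, such that:*

- *the vertex test holds for the load range $[0,p_0]$;*
- *every matrix in $\mathcal A_z$ is Hurwitz for the load range $[0,p_2]$;*
- *at every load in $[p_1,p_2]$, an open set of initial states gives in-band oscillations.*

*Proof.* Choose $\epsilon\le\frac12$ with $(1-\epsilon)^3\ge p_0/p_1$ and $(1+\epsilon)/(1-\epsilon)\le\overline v/\underline v$. Use the base voltage $\underline v/(1-\epsilon)$ and the base power $p_1$. The load ranges start at zero, so the upper voltage limit does not affect $\mathcal A_z$.

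Apply Theorem 1 with $K=p_2/p_1$, $q=1$, $\omega^0=1$, $\mathcal D=[1,2]$, $f=\frac32-\xi$ and $\eta=\frac12$. Then $\theta\to\infty$. By (4), $1-v_{l1}/v_e$ exceeds $\mu$ and falls below $-\mu$ at arbitrarily late times. ∎

Thus no criterion that excludes in-band oscillations can improve on the vertex test by a fixed factor greater than one on all microgrids.

For example, take the band 360–440 V and the load range 5–20 kW used in [1]. Some microgrid passes the vertex test up to 4.99 kW and is locally robustly stable up to 20 kW. It nevertheless has in-band oscillations at every load from 5 to 20 kW.

### B. Coexisting and Chaotic Oscillations

Take $q=1$, $\omega^0=1$, $\eta=\frac12$ and $\mathcal D=\bigcup_{l=1}^M[(3l)^2,(3l+1)^2]$, with $f$ directed toward the midpoint of each interval. If $\xi^0$ lies in the $l$-th interval, (4) gives
$$6l-\tfrac12\le\mu^{-1}\limsup_{t\to\infty}|1-v_{l1}/v_e|\le6l+\tfrac52.$$
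At every load in $[1,K]$, the stable equilibrium therefore coexists with $M$ distinct ripple levels. Each is reached from an open set of states.

Now take $q=3$. Let $\mathcal D$ be a solid torus, and let $f$ be a smooth inward-pointing suspension of Smale's horseshoe [21]. Its return map stretches each of two disjoint horizontal strips of a square vertically across that square, with room to spare. For small $\eta$, a curve satisfying (5) crosses the section transversally. By Gronwall's inequality, each return lies close to the horseshoe image of the previous one.

Let $\xi^0$ run along a vertical segment across the square. By the continuity in Theorem 1(c), the part of the segment in either strip has a closed subsegment whose returns again cross the square vertically. Repeating this step gives nested compact segments. Hence, at every load in $[1,K]$, every infinite sequence of the two strips is followed by the ripple amplitudes of some in-band trajectory.

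## V. Conclusion

The vertex LMI test excludes sustained oscillations inside the voltage band, and in the worst case no uniformly larger load range does so. Just beyond the certified range, a star microgrid with one active CPL can approximate arbitrary inward-pointing amplitude dynamics over a prescribed load interval, while every Jacobian in the band is Hurwitz. It remains open how few buses suffice and how much of the band a hidden oscillation can fill.

## Appendix A: Proof of Lemma 2

Choose $R$ and disjoint closed intervals $\mathcal I_m\subset(0,R)$ centred at $m\cdot\omega^0$, $m\in\mathcal M$.

*Building blocks.* Let $\chi\ge0$ be smooth and compactly supported in $(R,2R)$, and scale it so that
$$\Upsilon(s)=\int\chi(x)\sqrt{s^2+x^2}\,dx$$
has $\Upsilon(0)=\epsilon/2$. Put $C=\int\chi$. The kernel of $\Upsilon-Cs$ is the cosine transform of the smooth, even, compactly supported function $\operatorname{Re}\Upsilon(j\nu)\ge0$. So $\Upsilon-Cs\in\mathcal S$. For $0\le\nu\le R$, the value $\Upsilon(j\nu)$ lies in $(0,\epsilon/2]$.

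For smooth real $\vartheta$ with compact support in $(0,R)$, put
$$\Lambda[\vartheta](s)=-\frac2\pi\int_0^\infty\frac{\nu\,\vartheta(\nu)}{s^2+\nu^2}\,d\nu.$$
This is Bode's gain–phase integral. Its kernel is $-\frac2\pi\int\vartheta(\nu)\sin\nu t\,d\nu$. Hence $\Lambda[\vartheta]\in\mathcal S$, and $\operatorname{Im}\Lambda[\vartheta](j\nu)=\vartheta(\nu)$ for $\nu>0$. We take
$$Y_\mu=1-\epsilon+\Upsilon+G\exp\Lambda[\vartheta_\mu],$$
with $\vartheta_\mu$ polynomial in $\mu$. The stated regularity of $W_\mu$ follows.

*The phase $\vartheta_0$.* Let $\varphi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,1)$. Put
$$\ell(x)=\frac1\pi\int_0^1\frac{\varphi(y)}{x+y}\,dy,\qquad x\ge0.$$
Since $\int_0^1dy/y$ diverges, we can arrange $Ge^{-\ell(0)}<\epsilon/4$. Fix $x_0$ with $\ell(x_0)<\frac12$. For small $\lambda>0$, define
$$\vartheta_0(\nu)=\sum_{i=1}^q\varphi\Big(\frac{\nu-\omega_i^0}{\lambda^i}\Big),\qquad\mathcal J_i=\omega_i^0+\lambda^i[-x_0,1]\subset\operatorname{int}\mathcal I_{e_i}.$$

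Outside the windows $\mathcal J_i$, the value $\Lambda[\vartheta_0](j\nu)$ is real and at least $-\ell(x_0)-O(\lambda)$. So $\operatorname{Re}Y_0\ge0.6G$ there and at the window endpoints. Where $\vartheta_0>0$, we have $\operatorname{Im}Y_0>0$.

The remaining frequencies are $\nu=\omega_i^0-\lambda^ix$ with $0\le x\le x_0$. There $Y_0(j\nu)$ is real. As $\lambda\to0$, it converges in $C^1[0,x_0]$ to
$$1-\epsilon+\Upsilon(j\omega_i^0)+Ge^{-\ell(x)}.$$
This function has a positive derivative, starts below 1, and ends above $\Gamma$. Each window therefore contains exactly one root $\omega_i(g)$, and $-\omega_i'(g)$ lies between two positive multiples of $\lambda^i$. Differentiating $Y_0(j\omega_i(g))=g$ gives $\beta_i=-1/\omega_i'>0$.

Fix $\lambda$ so small that $|\omega-\omega^0|<\eta/2$, and that each $m\cdot\omega(g)$ stays in $\operatorname{int}\mathcal I_m$ and has a nonzero derivative. The last condition is possible because the term with the least index $i$ such that $m_i\ne0$ dominates.

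There are no roots with $\operatorname{Re}s>0$. In the open first quadrant, $0<\operatorname{Im}\Lambda[\vartheta_0]<1$ and $\operatorname{Im}\Upsilon>0$, so $Y_0$ is not real. The fourth quadrant is symmetric. For real $s\ge0$, we have $Y_0(s)\ge Y_0(0)>\Gamma$. This proves (i).

*The phase $\vartheta_\mu$.* Each map $g\mapsto m\cdot\omega(g)$ is an embedding. So there are smooth functions $\vartheta^m$, supported in $\mathcal I_m$, with
$$Ge^{\Lambda[\vartheta_0](j\nu)}\,\vartheta^m(\nu)=\zeta_m(g)\quad\text{at }\nu=m\cdot\omega(g).$$
Since $\zeta_{e_i}>0$, we may take $\vartheta^{e_i}>0$ on all of $\mathcal J_i$. Set
$$\vartheta_\mu=\vartheta_0+\sum_{m\in\mathcal M,\ |m|\le N/2}\mu^{N+1-2|m|}\,\vartheta^m.$$

On $(0,R)$ we have $\operatorname{Im}Y_\mu=Ge^{\operatorname{Re}\Lambda[\vartheta_\mu]}\sin\vartheta_\mu$, and $\vartheta_0$ vanishes near each $m\cdot\omega(g)$. This gives (ii).

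Finally, $\Lambda[\vartheta_\mu]-\Lambda[\vartheta_0]=O(\mu)$ uniformly, and $|\vartheta_\mu|\le1+O(\mu)<\pi/2$. On the windows, $\vartheta_\mu$ is at least a positive multiple of $\mu^{N-1}$. These facts give (iii). ∎

## Appendix B: Proof of Lemma 3

Write $W=W_\mu$ and $\sigma=\sqrt\mu$. The constants in Steps 1 and 2 do not depend on $\mu$.

*Step 1: low and high frequencies.* For a small fixed $\lambda>0$, define $T$ by
$$W(s)=W(0)\frac{\lambda}{s+\lambda}+W(\infty)\frac{\lambda s}{1+\lambda s}+sT(s).\tag{15}$$
The first two terms are the admittances of a series RL branch and a series RC branch. Both $sT$ and $T$ lie in $\mathcal S$, and $T$ is analytic at infinity with $T=O(s^{-2})$.

For $0\le\nu\le1$, $\operatorname{Re}W(j\nu)$ is at least $\frac12$ and at least $W(0)-c_2\nu^2$, for some constant $c_2$. Average these bounds with weights proportional to $\nu^2$ and $\lambda^2$. For small $\lambda$, this gives
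$$\operatorname{Re}[j\nu T(j\nu)]\ge\frac{\nu^2(\frac12-c_2\lambda^2)}{\nu^2+\lambda^2}-W(\infty)\lambda^2\nu^2\ge\frac{\nu^2}4.$$
The same argument in the variable $1/\nu$ gives the lower bound $\nu^{-2}/4$ for $\nu\ge1$.

*Step 2: a bank of resonators.* Let $h$ be the kernel of $T$, and put
$$T_\sigma=\sum_{l=0}^{2N-1}\frac{(-\sigma)^l}{l!}T^{(l)},\qquad B(\nu)=\operatorname{Re}[j\nu T_\sigma(j\nu)].$$
For $l\ge1$, $\operatorname{Re}[j\nu T^{(l)}(j\nu)]=O(\min(\nu^2,\nu^{-2}))$. Hence $B$ is nonnegative and integrable for small $\sigma$. Cosine inversion of the kernel of $sT_\sigma$ gives $T_\sigma(s)=\frac2\pi\int_0^\infty B(\nu)/(s^2+\nu^2)\,d\nu$. Therefore
$$sT_\sigma(s+\sigma)=\frac2\pi\int_0^\infty B(\nu)\,y_\nu(s)\,d\nu,\qquad y_\nu(s)=\frac s{(s+\sigma)^2+\nu^2}.\tag{16}$$

The kernel of the left side is the derivative of $h(t)e^{-\sigma t}\sum_{l<2N}(\sigma t)^l/l!$. It differs from $h'$, the kernel of $sT$, by $O(\sigma^{2N})=O(\mu^N)$ in $L^1$.

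Each $y_\nu$ is a series RLC admittance. It is norm-continuous in $\nu$, and $\|y_\nu\|\le2/\sigma$. So the integral in (16) can be replaced by a finite positive sum with error at most $\mu^N$. Together with (15), this gives a finite sum $\hat W$ of branch admittances with $\|\hat W-W\|=O(\mu^N)$. By a Neumann series, $\hat Z=1/(Cs+\hat W)$ satisfies
$$\|\hat Z-Z_\mu\|=O(\mu^N),\qquad\|(s+1)\hat Z\|=O(1).$$

The transfer function from the port current to the capacitor voltage of a resonator is
$$\hat Z\,\frac{\sigma^2+\nu^2}{(s+\sigma)^2+\nu^2}=\hat Z-(s+2\sigma)\hat Z\,y_\nu.$$
Its norm is $O(1/\sigma)$, uniformly in $\nu$. For the RC branch the transfer function is $\hat Z/(1+\lambda s)$, with norm $O(1)$.

*Step 3: the microgrid.* Fix $\mu$ and $\hat W$. Take $C_{l1}=C$, and let the source of bus 1 be the RL branch. Give every other branch its own bus, where it is the filter of the idle load.

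Fix $r_{l1}>0$. Let the following tend to zero: $L_{l1}$, all link capacitances, all line resistances, the inductance of the RC filter, and $1/(r_{sk}+d_k)$ for $k\ge2$. The transfer functions from the CPL current to all bus and load voltages then converge uniformly on bounded frequency intervals.

At large $\nu$, for a unit CPL current, passivity gives $|i_{l1}|\le|v_{l1}|/r_{l1}$ and $|v_{bk}|\le|v_{b1}|$. Consequently,
$$|v_{l1}|\le\frac1{C\nu-1/r_{l1}},\qquad|v_{b1}|\le\Big(2+\frac{\nu L_{l1}}{r_{l1}}\Big)|v_{l1}|.$$
The filter ratios $v_{lk}/v_{bk}$, $k\ge2$, stay bounded. Hence the convergence is uniform on the whole imaginary axis. Since $\hat W$ is bounded, letting $r_{l1}\to0$ then gives uniform convergence to the transfer functions of Step 2.

A stable, strictly proper rational function of degree $l$ has $L^1$ kernel norm at most $2l$ times its $H^\infty$ norm [22]. The degrees here are bounded, so the convergence also holds in $\|\cdot\|$. Sufficiently small positive values of these parameters give the required microgrid. ∎
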